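# Approximability of norm-regularized total flow time scheduling on parallel machines with copositive covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributionally robust scheduling of $n$ jobs on identical machines leads to the objective $\mu^\intercal\pi+\gamma\|\Sigma^{1/2}\pi\|_p$, in which $p=2$ measures the standard deviation of the total flow time. Novak, Gnatowski and Sucha solve the case $p=1$ by sorting when $\Sigma^{1/2}$ is copositive, that is, maps every schedule to a non-negative vector. We ask what copositivity implies for the other norms. For a given rational copositive $\Sigma^{1/2}$, we obtain a deterministic polynomial-time 13-approximation for $p=2$ and an $O(p/\log p)$-approximation for every integer $p\ge2$. Neither ratio depends on the number of jobs or machines. Unless P = NP, the order $p/\log p$ is optimal with at least $p/\ln p$ machines, no integer $p\geq 2$ admits an approximation scheme, and no finite ratio is possible without copositivity. We also determine the worst-case loss of the best-tuned $\ell_1$ solution in the $\ell_2$ objective. For a fixed number of machines, it has order $n^{1/8}$, $n^{1/4}$ and $n^{1/2}$ for diagonal, non-negative and copositive $\Sigma^{1/2}$, respectively.

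*Keywords:* scheduling, distributionally robust optimization, total flow time, approximation algorithms, computational complexity

## 1. Introduction

When job durations are uncertain and correlated, a risk-averse decision maker has to balance the mean of the total flow time against its standard deviation. Chang, Ding and Song [6] derived such an objective from a moment-based ambiguity set. Novak, Gnatowski and Sucha [13] wrote the standard deviation as an $\ell_2$ norm and proposed replacing it with the $\ell_1$ norm. They found a cone of matrices on which the resulting problem reduces to sorting. In their experiments, the two norms gave nearly the same trade-off curves.

That cone was designed to remove the absolute values from the $\ell_1$ norm. We ask whether it also helps with the $\ell_2$ problem for which the $\ell_1$ problem is a substitute. It does: it turns an inapproximable problem into one with a constant approximation ratio. This ratio, however, cannot be obtained from the $\ell_1$ substitute.

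### 1.1. Problem statement

There are $n$ jobs and $m$ identical machines. In a schedule $\pi$, the entry $\pi_j$ is the position of job $j$ on its machine, counted from the end. As in [6, 13], the set $\Pi$ of schedules consists of all permutations of the vector

$$w=(w_1,\dots,w_n),\qquad w_i=\lceil i/m\rceil .$$

The input contains a mean vector $\mu\ge0$, a weight $\gamma\ge0$, and the symmetric positive semidefinite (PSD) square root $A=\Sigma^{1/2}$ of the covariance matrix. All three are rational. The problem is

$$\text{DR-PTFT}(\ell_p)\equiv\min_{\pi\in\Pi}f_p(\pi),\qquad f_p(\pi)=\mu^\intercal\pi+\gamma\|A\pi\|_p. \tag{1.1}$$

We allow every $\gamma\geq0$, as is needed to trace the whole trade-off curve. Our lower bounds use instances with small or zero means. If the mean term dominates the norm term for every schedule, sorting by means is already a 2-approximation.

### 1.2. Copositive covariance matrices

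The cone introduced in [13] is

$$\mathcal C_+^\Pi=\{A\text{ symmetric PSD}: A\pi\ge0\text{ for all }\pi\in\Pi\}.$$

Following that paper, we call its members *copositive*. They may have negative entries. For copositive $A$ we have $\|A\pi\|_1=(A\mathbf 1)^\intercal\pi$. Hence DR-PTFT($\ell_1$) is solved by the algorithm SORT($\ell_1$) of [13], which assigns the positions $w_1,\dots,w_n$ in non-increasing order of $\mu+\gamma A\mathbf 1$. Comparing norms shows that this is an $n^{1-1/p}$-approximation for (1.1). We know of no better published guarantee on $\mathcal C_+^\Pi$.

### 1.3. Contributions and paper organization

Our results are the following:

1. on $\mathcal C_+^\Pi$, we approximate DR-PTFT($\ell_2$) within 13, and DR-PTFT($\ell_p$) within $O(p/\log p)$ for integer $p\ge2$, for any number of machines (see Section 3);
2. on the same cone, we prove that for fixed integers $p\ge2$ and $m\geq1$ it is NP-hard to achieve some ratio above 1, and some ratio of order $\min\{m,p/\log p\}$ (see Section 4.2);
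3. for general PSD matrices, we exclude every finite ratio unless P = NP; this includes $p=1$, whose complexity was left open in [13] (see Section 4.3);
4. for fixed $m$, we find the exact order of the loss caused by replacing $\ell_2$ with $\ell_1$ on each of the three matrix classes considered in [13] (see Section 5).

Section 2 reviews earlier work, and Section 6 concludes.

**Notation.** We write $[s]=\{1,\dots,s\}$ and $t_+=\max\{t,0\}$. Unit vectors are $e_j$, and $\mathbf 1_S$ is the indicator vector of $S$. Put $K=w_n$, $g(s)=w_1+\dots+w_s$, $W=g(n)$ and $P=\operatorname{conv}\Pi$. For $x\in P$, $S\subseteq[n]$ and $a\in\mathbb R^n$, define

$$\Delta_S(x)=\sum_{j\in S}x_j-g(|S|)\ge0,\qquad \nu(a)=\min_{\pi\in\Pi}a^\intercal\pi .$$

Let $a_{(1)}\ge\dots\ge a_{(n)}$ be the sorted entries of $a$, and let $S_s$ index the first $s$ of them. Summation by parts gives

$$a^\intercal x-\nu(a)=\sum_{s=1}^{n-1}\big(a_{(s)}-a_{(s+1)}\big)\Delta_{S_s}(x). \tag{1.2}$$

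Finally, put $u_i=\mathbf 1_{[i]}-\frac{g(i)}{W}\mathbf 1$, so that $u_i^\intercal\pi=\Delta_{[i]}(\pi)$.

## 2. Related work

### 2.1. Robust total flow time scheduling

For dependent jobs and $p=2$, the formulation of [6] is an integer second-order cone program. For general $p$, [13] gives a randomized pseudopolynomial method after $A$ has been compressed to a fixed number of rows.

Scheduling in the order of a fractional solution is a classical technique [7]. Mastrolilli, Mutsanas and Svensson [12] obtain a 2-approximation for single-machine min-max scheduling under scenarios, and Kasperski and Zieliński [9] treat further risk criteria. In our setting, sorting $x\in P$ gives a schedule $\pi\le2x$, which handles entrywise non-negative $A$. With negative entries, $(Ax)_r$ can be a small difference of large terms, and the bound $\pi\le2x$ no longer controls it.

### 2.2. Norm minimization with vector costs

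We use three known tools. The first is the strengthening of a convex relaxation by $p$-th powers of individual costs, due to Azar and Epstein [3]. The second is the bound on moments by Bell numbers [4], used for approximation algorithms in [10, 11]. The third is the pipage rounding of Ageev and Sviridenko [1].

These tools work well for independent choices or a single matroid constraint. A schedule is an assignment, and its constraints link all positions together. The new step is Lemma 2, which removes these links while losing a constant factor on every linear function that is non-negative on $\Pi$.

On the hardness side, encoding a variable by neighboring jobs is standard in scenario scheduling (see, e.g., [9]). We have to realize such an encoding by one matrix that is symmetric, PSD and copositive. The gaps then come from Håstad [8] and Chan [5].

## 3. Solving method for $\ell_p$ norm formulations

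Throughout this section, $A\in\mathcal C_+^\Pi$ and $p\ge2$ is an integer. We strengthen the convex relaxation, modify its solution so that it splits into independent selection problems, and then round.

### 3.1. Strengthened relaxation

Minimizing $f_p$ over $P$ does not give a sufficient lower bound.

**Example 1.** Let $n=m+1$, $\mu=0$ and $A=I-\mathbf 1\mathbf 1^\intercal/(n+1)$. Then $A\pi=e_j$, where $j$ is the only job in position 2, so $A$ is copositive and $\|A\pi\|_p=1$. At the center $x$ of $P$, we have $\|Ax\|_p=n^{1/p-1}$. The gap is unbounded as $m$ grows.

Let $a$ be row $r$ of $A$. Put $\nu_r=\nu(a)\ge0$, and $\tau_{rk}=a_{(km)}$ for $k\in[K-1]$. For a job $j$ and a position $l$, define

$$c_{rj}(l)=\sum_{k<l}(A_{rj}-\tau_{rk})_++\sum_{k\ge l}(\tau_{rk}-A_{rj})_+\ \ge 0 .$$

Let $\psi_j$ be the piecewise linear function on $[1,K]$ that interpolates the values $\psi_j(l)=\sum_r c_{rj}(l)^p$ at the integers.

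**Lemma 1.** *Each $\psi_j$ is convex, and every $\pi\in\Pi$ satisfies*

$$(A\pi)_r=\nu_r+\sum_jc_{rj}(\pi_j),\qquad \sum_j\psi_j(\pi_j)\le\|A\pi\|_p^p. \tag{3.1}$$

*Proof.* The difference $c_{rj}(k+1)-c_{rj}(k)=A_{rj}-\tau_{rk}$ is non-decreasing in $k$. Thus $c_{rj}$ is convex and non-negative, and so is $\psi_j$.

The same formula shows that $\sum_jc_{rj}(\pi_j)-(A\pi)_r$ is constant on $\Pi$. For the schedule that sorts row $r$ non-increasingly, all $c_{rj}(\pi_j)$ vanish and $(A\pi)_r=\nu_r$. This proves the identity. The inequality follows because all terms of the identity are non-negative. □

Consequently, every schedule with $\|A\pi\|_p\le R$ satisfies the convex constraints

$$x\in P,\qquad \|Ax\|_p\le R,\qquad \sum_j\psi_j(x_j)\le R^p. \tag{3.2}$$

### 3.2. Splitting a fractional schedule

The next lemma does not involve the matrix $A$.

**Lemma 2.** *Given a rational $x\in P$, one can compute in polynomial time a vector $y\in P$ with the following properties, where $\mathcal F_k=\{j:k<y_j<k+1\}$.*

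1. *If $j\in\mathcal F_k$, then $y_j-k\le6(x_j-k)$ and $k+1-y_j\le6(k+1-x_j)$. In particular, $k<x_j<k+1$.*
2. *The sum of $y$ over each $\mathcal F_k$ is an integer. Rounding the fractional entries up or down while preserving these sums always gives a schedule.*
3. *For every $a\in\mathbb R^n$, we have $a^\intercal y-\nu(a)\le12\,(a^\intercal x-\nu(a))$.*

*Proof.* We sort $x$ and allow fractional values only near the boundaries between positions. Most jobs are then charged to their own value $x_j$. The remaining jobs are charged together to the slack of a prefix.

*Construction.* Renumber the jobs so that $x_1\le\dots\le x_n$. If $m$ does not divide $n$, append dummy jobs with $x_j=K$ until $n=Km$. The construction gives them $y_j=K$, so they can be deleted afterwards.

Put $h=\lfloor m/2\rfloor$. For $k\in[K-1]$, define the disjoint *windows*

$$\mathcal W_k=\{km-h+1,\dots,km+h\}.$$

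For $j\in\mathcal W_k$, let

$$\mathrm{lo}_j=\min\{1,6(k+1-x_j)_+\},\qquad \mathrm{hi}_j=\min\{1,6(x_j-k)_+\}.$$

Call a window *free* if both $\mathrm{lo}$ and $\mathrm{hi}$ have sum at least $h$ over it. Since $\mathrm{lo}_j+\mathrm{hi}_j\ge1$, in a free window we can choose numbers $\zeta_j\in[1-\mathrm{hi}_j,\mathrm{lo}_j]$ with sum $h$. Set $y_j=k+1-\zeta_j$ there. For all other jobs, set $y_j=w_j$.

Property 1 is immediate. A rounding that preserves the sums puts $h$ jobs of each free window in each of its two positions, so property 2 holds. The vector $y$ is a convex combination of such roundings, and therefore $y\in P$. By (1.2), it remains to prove that $\Delta_S(y)\le12\Delta_S(x)$ for all $S$.

*A formula for the slack.* Let $s=|S|$, and choose $l\in[K]$ with $(l-1)m\le s\le lm$. Define

$$H(z)=\sum_{j\in S}(z_j-l)_++\sum_{j\notin S}(l-z_j)_+ .$$

For a schedule $\pi$, we have $\sum_{i\le s}(l-w_i)=\sum_j(l-\pi_j)_+$, and hence $\Delta_S(\pi)=H(\pi)$. The function $H$ is convex, and it is affine on the box spanned by the roundings of $y$. Therefore

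$$H(x)\le\Delta_S(x),\qquad H(y)=\Delta_S(y). \tag{3.3}$$

We will prove that

$$\sum_{j\notin S}(l-y_j)_+\le6\sum_{j\notin S}(l-x_j)_++3\Delta_S(x). \tag{3.4}$$

*Unpaid jobs.* Put $\alpha_j=(l-w_j)_+$ and $\beta_j=(l-x_j)_+$. Both sequences are non-increasing. Call a job $j\in[n]$ *unpaid* if $(l-y_j)_+>6\beta_j$, and *paid* otherwise.

Consider $j$ in a free window $\mathcal W_k$. If $k\ge l$, it is paid because $(l-y_j)_+=0$. If $k=l-1$, it is paid because $\zeta_j\le\mathrm{lo}_j$. If $k<l-1$ and $\zeta_j>0$, then $x_j<k+1$ and

$$l-y_j=(l-k-1)+\zeta_j\le6(l-x_j),$$

so it is again paid. In the remaining case, $y_j=k+1\ge w_j$. It follows that every unpaid job, inside or outside a free window, satisfies

$$6\beta_j<(l-y_j)_+\le\alpha_j .$$

If no job is unpaid, (3.4) holds. Otherwise, let $i$ be the first unpaid job. Put $d=\alpha_i\ge1$ and $\mathcal I=\{i,\dots,lm\}$, and let $t\geq1$ be the number of jobs $j\ge i$ with $w_j=w_i$. Then

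$$|\mathcal I|=t+dm,\qquad U:=\sum_{j\in\mathcal I}\alpha_j=td+\tfrac12md(d-1).$$

The unpaid jobs contribute at most $U$ to the left side of (3.4). We claim that

$$\sum_{j\in\mathcal I}\beta_j\le\tfrac23U. \tag{3.5}$$

There are two cases.

1. *$d\ge2$ or $t>h$.* Then $4U-d|\mathcal I|=d\,(3t+m(d-2))\ge0$. Since $\beta_j\le\beta_i<d/6$ on $\mathcal I$, inequality (3.5) follows.

2. *$d=1$ and $t\le h$.* Then $U=t$ and $i\in\mathcal W_{l-1}$, so this window is not free. We have $x_i>l-1/6$, so the $h$ jobs in its upper half have $\mathrm{hi}_j=1$. Hence the sum of $\mathrm{lo}$ over the window is less than $h$. The $h-t$ jobs of the window before $i$ are paid and have $y_j=l-1$, so they have $\mathrm{lo}_j=1$. The other $t+h$ jobs have $\mathrm{lo}_j=6\beta_j$, so their values $\beta_j$ sum to less than $t/6$. These are the first $t+h$ jobs of $\mathcal I$, and $|\mathcal I|=t+m\le2(t+h)$. By monotonicity, $\sum_{j\in\mathcal I}\beta_j<t/3$.

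Since $x$ is sorted and $\Delta_{[i-1]}(x)\ge0$, we obtain

$$\Delta_S(x)\ge\Delta_{[s]}(x)\ge\sum_{j=i}^s(x_j-w_j)\ge U-\sum_{j\in\mathcal I}\beta_j\ge U/3 .$$

This proves (3.4).

*The other half of $H$.* Reverse the job order, reflect all positions by $z\mapsto K+1-z$, and replace $S$ by its complement. This preserves $P$, the windows and the value of $\Delta_S$, and it exchanges $\mathrm{lo}$ with $\mathrm{hi}$. Inequality (3.4) becomes

$$\sum_{j\in S}(y_j-l)_+\le6\sum_{j\in S}(x_j-l)_++3\Delta_S(x).$$

Adding the two inequalities and using (3.3) gives $\Delta_S(y)\le6H(x)+6\Delta_S(x)\le12\Delta_S(x)$. □

### 3.3. Rounding and the algorithm

Let $B_p$ be the number of partitions of a set with $p$ elements. It is known that $B_p^{1/p}=O(p/\log p)$ [4]. Put $\rho_2=12.5$, and for $p\ge3$ fix a rational $\rho_p\in[28B_p^{1/p},29B_p^{1/p}]$.

**Lemma 3.** *Given rational $R>0$ and $x$ satisfying (3.2), one can compute in polynomial time a schedule $\pi$ with $f_p(\pi)\le12\mu^\intercal x+\gamma\rho_pR$.*

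*Proof.* Take $y$ from Lemma 2. Since $\nu_r\ge0$ and $\nu(\mu)\ge0$, we have

$$0\le Ay\le12Ax,\qquad \mu^\intercal y\le12\mu^\intercal x.$$

Let $\mathcal Q$ be the set of vectors $z$ that agree with $y$ on its integer entries, satisfy $z_j\in[k,k+1]$ for $j\in\mathcal F_k$, and have the same sum as $y$ over each $\mathcal F_k$. The vertices of $\mathcal Q$ are schedules. We construct an efficiently computable function $F$ on $\mathcal Q$ such that:

- (a) $F$ is concave in every direction $e_i-e_j$ with $i,j$ in the same $\mathcal F_k$;
- (b) $F(\pi)\ge\|A\pi\|_p^p$ at the vertices;
- (c) $F(y)\le(\rho_pR)^p$.

For $j\in\mathcal F_k$, put $d_{rj}=A_{rj}-\tau_{rk}$. Round each $z_j$ independently to $k$ or $k+1$, with mean $z_j$. Let $Y_{rj}$ indicate the outcome $k+1$ if $d_{rj}\ge0$, and the outcome $k$ otherwise. By Lemma 1, there are constants $b_r\ge0$ such that

$$X_r=b_r+\sum_{j:\,d_{rj}\ge0}d_{rj}Y_{rj},\qquad X_r'=\sum_{j:\,d_{rj}<0}|d_{rj}|Y_{rj}$$

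satisfy $(Az)_r=\mathbb EX_r+\mathbb EX_r'$ at the vertices of $\mathcal Q$. Both sides are affine in $z$, so the identity holds on all of $\mathcal Q$.

At the outcome indicated by $Y_{rj}$, the cost $c_{rj}$ is at least $|d_{rj}|$. Property 1 of Lemma 2 gives $\psi_j(y_j)\le6\psi_j(x_j)$ for $j\in\mathcal F_k$. Thus, at $z=y$,

$$\sum_{r,j}|d_{rj}|^p\,\mathbb EY_{rj}\le6R^p. \tag{3.6}$$

*The case $p=2$.* Let $d_j=(d_{rj})_r$, and set

$$F(z)=\|Az\|_2^2+2\sum_k\sum_{j\in\mathcal F_k}(z_j-k)(k+1-z_j)\|d_j\|_2^2 .$$

Along $e_i-e_j$, the quadratic coefficient is $\|d_i-d_j\|_2^2-2\|d_i\|_2^2-2\|d_j\|_2^2\le0$. This gives (a), and (b) is clear. Since $(y_j-k)(k+1-y_j)\le\mathbb EY_{rj}$, inequality (3.6) gives $F(y)\le(144+12)R^2$, which is (c).

*The case $p\ge3$.* Set

$$F(z)=2^{p-1}\sum_r\big(\mathbb E[X_r^p]+\mathbb E[(X_r')^p]\big).$$

We evaluate it by adding one independent summand at a time and keeping the first $p$ moments. Each expectation is a multilinear polynomial with non-negative coefficients, either in the variables $z_j-k$ or in the variables $k+1-z_j$. This gives (a). Convexity of the $p$-th power gives (b).

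For (c), consider a sum $\sum_j\delta_jY_j$ of independent indicators with weights $\delta_j\ge0$. Let $M_q=\sum_j\delta_j^q\,\mathbb EY_j$ and $\lambda=\max\{M_1,M_p^{1/p}\}$. Hölder's inequality gives $M_q\le\lambda^q$ for $1\le q\le p$. Expand the $p$-th power, and group its terms by the partition $\mathcal T$ of $[p]$ that records equal indices. Then

$$\mathbb E\Big(\sum_j\delta_jY_j\Big)^p\le\sum_{\mathcal T}\prod_{T\in\mathcal T}M_{|T|}\le B_p\lambda^p .$$

Hence each $X\in\{X_r,X_r'\}$ satisfies $(\mathbb EX^p)^{1/p}\le B_p^{1/p}(\mathbb EX+M_p^{1/p})$, where $M_p$ refers to the random part of $X$. Minkowski's inequality and (3.6) now give

$$F(y)^{1/p}\le2^{1-1/p}B_p^{1/p}\big(\|Ay\|_p+6^{1/p}R\big)\le28B_p^{1/p}R .$$

*Rounding.* Put $G=\rho_pR$ and $\Phi(z)=\mu^\intercal z+\gamma F(z)/(pG^{p-1})$, and start from $z=y$. While $z$ is fractional, some $\mathcal F_k$ contains two fractional entries $i$ and $j$. The line through $z$ in direction $e_i-e_j$ meets $\mathcal Q$ in a segment. Move to the endpoint with the smaller value of $\Phi$. By (a), this does not increase $\Phi$, and it makes another entry integral.

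After at most $n$ steps we reach a schedule $\pi$. By (b) and the weighted arithmetic-geometric mean inequality,

$$\|A\pi\|_p\le(1-1/p)G+F(\pi)/(pG^{p-1}).$$

Together with (c), this yields $f_p(\pi)\le\Phi(y)+\gamma(1-1/p)G\le12\mu^\intercal x+\gamma G$. □

**Proposition 1.** *For $A\in\mathcal C_+^\Pi$, any number of machines and any integer $p\ge2$, DR-PTFT($\ell_p$) has a deterministic $30B_p^{1/p}$-approximation algorithm, running in time polynomial in $p$ and the input size. For $p=2$, the ratio is 13.*

*Proof.* Let $\pi^\star$ be optimal and $R^\star=\|A\pi^\star\|_p$. By copositivity, $\{x\in P:Ax=0\}$ is a face of $P$. If it is non-empty, we compute a vertex minimizing $\mu^\intercal x$ over it. This schedule is optimal when $R^\star=0$.

Otherwise, $2^{-L}\le R^\star\le2^L$ for a known $L$ that is polynomial in the input size. We try all integer powers $R$ of $1.01$ between $2^{-L}$ and $2^{L+1}$. One of them satisfies $R^\star\le R\le1.01R^\star$.

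For each $R$, let $\phi$ be the maximum of the tangents to $t^p$ at the multiples of $R/(100pn)$ in $[0,R]$. On this interval, $t^p-R^p/(100n)\le\phi(t)\le t^p$. We solve

$$\min\Big\{\mu^\intercal x:\ x\in P,\ \ Ax\le R\mathbf 1,\ \ \sum_r\phi((Ax)_r)\le R^p,\ \ \sum_j\psi_j(x_j)\le R^p\Big\}.$$

This is a linear program of polynomial size, because $P$ is a projection of the assignment polytope. Its solution satisfies (3.2) with $1.01R$ in place of $R$. We apply Lemma 3 to each solution and return the best schedule found.

For the correct $R$, the schedule $\pi^\star$ is feasible by Lemma 1. The returned value is therefore at most $12\mu^\intercal\pi^\star+1.01^2\gamma\rho_pR^\star$, which gives both ratios. □

**Remark 1.** The proof uses only the condition $A\pi\ge0$, so it applies to rectangular matrices as well. Given $N\ge3$ processing time scenarios $a^1,\dots,a^N$, take the rows $a^r-(\nu(a^r)/W)\mathbf 1$. Then $(A\pi)_r$ is the regret of $\pi$ in scenario $r$. Choosing $\mu=0$ and $p=\lceil\log_2N\rceil$ approximates the min-max regret total flow time within $O(\log N/\log\log N)$ on any number of identical machines. The general-purpose bound for min-max regret is $N$ [2].

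## 4. Complexity of approximation

In this section, $\mu=0$, $\gamma=1$, and $m$ and $p$ are fixed.

### 4.1. Encoding loads in a copositive matrix

A *load system* has $V$ variables with values in $[q]$ and non-negative integers $c_{rv\alpha}$, given in unary, for $r\in[M]$, $v\in[V]$ and $\alpha\in[q]$. An assignment $\chi:[V]\to[q]$ has loads $L_r(\chi)=\sum_vc_{r,v,\chi(v)}$.

**Lemma 4.** *Fix $p\ge2$, $2\le q\le m+1$ and a rational $\varepsilon\in(0,1)$. From a load system, one can construct in polynomial time a matrix $A\in\mathcal C_+^\Pi$ for $m$ machines with*

$$\min_\chi\|L(\chi)\|_p\le\min_{\pi\in\Pi}\|A\pi\|_p\le\min_\chi\|L(\chi)\|_p+\varepsilon .$$

*Proof.* Let $N=M+2m(V+1)+\sum c_{rv\alpha}$, and put

$$\theta=\frac{\varepsilon}{2N^4},\qquad \Lambda=\frac N\theta+2N^2+N,\qquad Q=8m\Lambda N^5 .$$

Let $n$ be the least multiple of $m$ with $n\ge(4Q/\varepsilon)^2$. We call $[N]$ the *core*. Job $r\le M$ represents load $r$. Variable $v$ is represented by the core jobs

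$$j(v,\alpha)=k_vm+\alpha-1\quad(\alpha\in[q]),\qquad k_v=\lceil M/m\rceil+2v .$$

Let $u$ be the sum of the vectors $u_i$ over those $i\in[N]$ for which $i$ and $i+1$ do not represent the same variable. The number $D=u^\intercal\pi$ is a non-negative integer. It vanishes exactly when all these prefixes $[i]$ occupy the positions $w_1,\dots,w_i$. In that case, exactly one job $j(v,\chi(v))$ of each variable has position $k_v$, and the others have position $k_v+1$. Every assignment $\chi$ arises in this way.

Define

$$a_r=e_r-\frac{w_r}W\mathbf 1,\qquad b_r=\sum_{v,\alpha}c_{rv\alpha}\Big(\frac{k_v+1}W\mathbf 1-e_{j(v,\alpha)}\Big).$$

If $D=0$, then $b_r^\intercal\pi=L_r(\chi)$. In general, $a_r^\intercal\pi=\Delta_{[r]}(\pi)-\Delta_{[r-1]}(\pi)$, and every core job has $\pi_j\le w_N+\Delta_{[N]}(\pi)\le N+D$. Therefore

$$|a_r^\intercal\pi|\le D,\qquad \sum_r|b_r^\intercal\pi|\le N(N+D). \tag{4.1}$$

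Consider the symmetric PSD matrix

$$A=\Lambda uu^\intercal+\frac1\theta\sum_r(a_r+\theta b_r)(a_r+\theta b_r)^\intercal+\theta N^2\operatorname{diag}(\mathbf 1_{[N]})+\frac Q{nW}\mathbf 1\mathbf 1^\intercal .$$

Each of $u,a_r,b_r$ is a vector supported on the core plus a multiple of $\mathbf 1$ with coefficient at most $N^3/W$ in absolute value. Denote the core parts by $u^\circ,e_r,b_r^\circ$. Then $A\pi=z+(\xi+Q/n)\mathbf 1$, where

$$z=\Lambda Du^\circ+\sum_r\Big(\frac{a_r^\intercal\pi}\theta+b_r^\intercal\pi\Big)(e_r+\theta b_r^\circ)+\theta N^2\operatorname{diag}(\mathbf 1_{[N]})\pi$$

and the scalar $\xi$ collects the contributions of those multiples of $\mathbf 1$. Using (4.1), $D+1\le N^2n$ and $W\ge n^2/(2m)$, we get

$$|\xi|\le\frac{2N^3}W\cdot2\Lambda(D+1)\le\frac Qn .$$

Thus $A\pi-z$ is non-negative, and its $\ell_p$ norm is at most $2Q/\sqrt n\le\varepsilon/2$. There are two cases for $z$.

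1. *$D=0$.* The entries of $\theta\sum_rL_r(\chi)b_r^\circ$ lie in $[-\theta N^2,0]$. Hence $z-\sum_rL_r(\chi)e_r$ has core entries in $[0,\theta N^3]$, and its norm is at most $\varepsilon/2$.
2. *$D\ge1$.* On the core, $u^\circ\ge1$. The entries of $e_r+\theta b_r^\circ$ have absolute value at most 1, so by (4.1) the middle sum has entries of absolute value at most $(N/\theta+2N^2)D$. Every core entry of $z$ is therefore at least $N$, which is at least $\|L(\chi)\|_p$ for all $\chi$.

In both cases $z\ge0$, so $A$ is copositive. The two cases also give the stated bounds. □

### 4.2. Lower bounds for copositive matrices

We use two published gap theorems.

**Max-Cut [8].** There are constants $0<s<c\le1$ for which it is NP-hard to distinguish multigraphs having a cut with at least a fraction $c$ of the edges from those in which every cut has at most a fraction $s$.

**Pairwise independent subgroups [5].** Let $q\ge3$ and $\delta>0$. Let $C$ be a proper subgroup of $\mathbb Z_q^q$ such that any two coordinates of a uniform element of $C$ are independent and uniform. An instance is a list of constraints $(v_i,b_i)_{i\in\mathbb Z_q}$, where the $v_i$ are variables and $b_i\in\mathbb Z_q$. Under an assignment $\chi$, the *answer* of a constraint is $(\chi(v_i)-b_i)_i$. It is NP-hard to distinguish the following cases:

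- under some assignment, at least a fraction $1-\delta$ of the answers lie in $C$;
- under every assignment, the average of every non-trivial character of $\mathbb Z_q^q$ over the answers has modulus at most $\delta$.

This is Theorem 1.1 of [5], with the soundness in the character form that is established in its proof.

**Proposition 2.** *Fix integers $p\ge2$ and $m\ge1$, and restrict DR-PTFT($\ell_p$) to $A\in\mathcal C_+^\Pi$.*

1. *For some $\varepsilon>0$, approximation within $1+\varepsilon$ is NP-hard.*
2. *If $T=\min\{m+1,p/\ln p\}\ge22$, approximation within $T/22$ is NP-hard.*

*Proof.* By Lemma 4 with a sufficiently small additive error, it is enough to exhibit the gaps for load systems.

For part 1, take $q=2$ and one variable for each vertex of a multigraph with edge set $E$. For each edge and each value $\alpha$, one load counts the endpoints with value $\alpha$. If $\chi$ cuts $\kappa$ edges, then $\|L(\chi)\|_p^p=2\kappa+2^p(|E|-\kappa)$. Since $2^p>2$, the Max-Cut gap gives a constant gap here.

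For part 2, choose a prime $q\in(T/2,T]$, and let

$$C=\{(\alpha+\beta i)_{i\in\mathbb Z_q}:\alpha,\beta\in\mathbb Z_q\},\qquad \delta=q^{-p-q}.$$

For each of the $M$ constraints, one load counts the indices $i$ with $\chi(v_i)-b_i=i^2$.

An affine function agrees with $i^2$ in at most two points. In the first case of the theorem, some assignment therefore has $\|L\|_p^p\le M(2^p+\delta q^p)\le2^{p+1}M$.

In the second case, Fourier inversion shows that at least a fraction $q^{-q}-\delta\ge q^{-q}/2$ of the answers equal $(i^2)_i$. Their loads equal $q$, so every assignment has $\|L\|_p^p\ge Mq^{p-q}/2$.

Since $q\ln q\le p$, the ratio of the two bounds on $\|L\|_p$ is at least $q^{1-q/p}/4\ge q/(4\mathrm e)>T/22$. □

Propositions 1 and 2 show that, unless P = NP, the best polynomial-time ratio on $\mathcal C_+^\Pi$ is $\Theta(p/\log p)$ whenever $m\ge p/\ln p$.

### 4.3. General covariance matrices

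**Proposition 3.** *For fixed $p\ge1$ and $m\ge1$, it is NP-hard to decide whether DR-PTFT($\ell_p$) has optimum zero, even for a PSD matrix $A$ of rank one. Hence no finite ratio is achievable in polynomial time unless P = NP.*

*Proof.* Let $c_1,\dots,c_V$ be an instance of Partition. Define $j(v,\alpha)$ and $u$ as in Lemma 4, with $M=0$, $q=2$ and $n=N=2m(V+1)$. Put $A=aa^\intercal$, where

$$a=\Big(1+n\sum_vc_v\Big)u+\sum_vc_v\big(e_{j(v,1)}-e_{j(v,2)}\big).$$

If $u^\intercal\pi\ge1$, then $a^\intercal\pi>0$. On the remaining schedules, $a^\intercal\pi$ takes exactly the values $\sum_v\pm c_v$. Thus $A\pi=0$ for some schedule if and only if a partition exists. □

## 5. Worst-case quality of the $\ell_1$ norm formulation

We now compare Proposition 1 with SORT($\ell_1$), allowing the latter to tune its weight for each instance. Let $\pi^t$ sort the jobs non-increasingly by $\mu+tA\mathbf 1$, with ties broken arbitrarily. The *loss* of an instance is

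$$\min_{t\ge0}f_2(\pi^t)\Big/\min_{\pi\in\Pi}f_2(\pi),$$

where $0/0$ is read as 1.

**Proposition 4.** *Fix $m$. The loss is*

1. *$O(n^{1/8})$ if $A$ is diagonal;*
2. *$O(n^{1/4})$ if $A$ is entrywise non-negative;*
3. *$O(n^{1/2})$ if $A\in\mathcal C_+^\Pi$.*

*Each bound is attained up to a constant factor for infinitely many $n$.*

*Proof.* By absorbing $\gamma$ into $A$, assume $\gamma=1$. Let $\pi^\star$ be optimal. In parts 1 and 2, $f_2$ is monotone on non-negative vectors. Since $i/m\le w_i\le i$, we may assume $m=1$ in those parts.

*Part 1, upper bound.* Let $A=\operatorname{diag}(\sigma)$, scale the data so that $f_2(\pi^\star)=1$, and take $\pi=\pi^t$ with $t=n^{-1/4}$. Let $N_\mu(s)$ and $N_\sigma(s)$ count the jobs with $\mu_j\ge s$ and $\sigma_j\ge s$, respectively. Any $k$ distinct positions have sum at least $k^2/2$ and sum of squares at least $k^3/3$. Applying this to $\pi^\star$ gives, with integrals over $s>0$,

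$$\int N_\mu^2\,ds\le2,\qquad \int N_\sigma^2\,ds\le2\sqrt n,\qquad \int sN_\sigma^3\,ds\le\tfrac32,\qquad sN_\sigma(s)\le\sqrt3 .$$

A job with $\mu_j+t\sigma_j\ge s$ has $\pi_j\le N_\mu(s/2)+N_\sigma(s/(2t))$. By the Cauchy–Schwarz inequality,

$$\mu^\intercal\pi\le\int N_\mu(s)\Big(N_\mu(\tfrac s2)+N_\sigma(\tfrac s{2t})\Big)ds\le2\sqrt2\,(1+n^{1/8}).$$

The same bound on positions gives

$$\|A\pi\|_2^2\le\int4sN_\sigma(s)\Big(N_\mu(\tfrac{ts}2)^2+N_\sigma(\tfrac s2)^2\Big)ds\le16\sqrt3\,n^{1/4}+24 .$$

*Part 1, lower bound.* For an integer $k\geq2$, take the following four groups, so that $n=\Theta(k^8)$.

| Group | Number of jobs | $\mu_j$ | $\sigma_j$ |
|---|---|---|---|
| 1 | $1$ | $0$ | $1$ |
| 2 | $k$ | $k^{-2}$ | $0$ |
| 3 | $k^7$ | $k^{-14}$ | $0$ |
| 4 | $k^8$ | $0$ | $2k^{-12}$ |

Assigning increasing positions in this order costs $O(1)$. If $t<k^{-2}$, the job of group 1 has position above $k$, so $\|A\pi^t\|_2\ge k$. If $t\ge k^{-2}$, all jobs of group 3 have positions above $k^8$, so $\mu^\intercal\pi^t\ge k$.

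*Part 2, upper bound.* Take $\pi=\pi^1$ and $h=\mu+A\mathbf 1$. Then

$$f_2(\pi)\le h^\intercal\pi\le h^\intercal\pi^\star\le\sqrt n\,f_2(\pi^\star). \tag{5.1}$$

Put $\lambda=n^{1/4}$ and $\mathcal B=\{j:\pi_j>\lambda\pi^\star_j\}$. Among the jobs with $\pi_j\le s$, at most $s/\lambda$ belong to $\mathcal B$. They account for at most a fraction $2/\lambda$ of the sum $1+\dots+s$. The vector $h$ is a non-negative combination of the indicators of the sets $\{j:\pi_j\le s\}$, so $\sum_{j\in\mathcal B}h_j\pi_j\le2h^\intercal\pi/\lambda$. Monotonicity and the triangle inequality now yield

$$f_2(\pi)\le\lambda f_2(\pi^\star)+\sum_{j\in\mathcal B}h_j\pi_j\le3n^{1/4}f_2(\pi^\star).$$

In the two remaining examples we take $\mu=A\mathbf 1/n$. Then $\pi^t$ sorts by $A\mathbf 1$ for every $t$, and $\|A\pi\|_2\le f_2(\pi)\le2\|A\pi\|_2$.

*Part 2, lower bound.* Let $n=k^4$, $\mathcal L=\{2,\dots,k^3+1\}$ and $\mathcal O=\{k^3+2,\dots,n\}$. Define

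$$v=e_1+k^{-3}\mathbf 1_{\mathcal L},\qquad A=vv^\intercal+3k^{-3}\operatorname{diag}(\mathbf 1_{\mathcal O}).$$

The row sums equal $2k^{-3}$ on $\mathcal L$ and are larger elsewhere. Thus $\mathcal L$ receives the largest positions, and $(A\pi^t)_1\ge n-k^3$. On the other hand, $\|Aw\|_2=O(k^3)$.

*Part 3.* Inequality (5.1) holds for every copositive matrix, which gives the upper bound. For the lower bound, let $n=2s$ with $m\mid s$, and define

$$v=u_1+\frac{u_s}n,\qquad A=vv^\intercal+\frac2n\operatorname{diag}(\mathbf 1_{[n]\setminus[s]})+\frac4W\mathbf 1\mathbf 1^\intercal .$$

We have $0\le v^\intercal\pi\le2n$, $v_1\ge1/2$, and $|v_j|\le2/n$ for $j>1$. Hence $A$ is copositive. Since $v^\intercal w=0$, we get $\|Aw\|_2\le6\sqrt n$.

For $1<i\le s<j$, we have $v_i-v_j=1/n$. As $\mathbf 1^\intercal v\le3/2$, it follows that $(A\mathbf 1)_j>(A\mathbf 1)_i$. The jobs $2,\dots,s$ are therefore sorted after all jobs outside $[s]$, so $\Delta_{[s]}(\pi^t)\ge s(s-2)/m$. Consequently $(A\pi^t)_1\ge(s-2)/(4m)$, and the loss is $\Omega(\sqrt n)$. □

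## 6. Conclusion

Copositivity was introduced to make the $\ell_1$ formulation solvable, but it also makes the $\ell_2$ formulation approximable within a constant on any number of machines. For general PSD matrices, no finite ratio is possible unless P = NP. On the copositive cone, the effect of the norm is now quantified: with at least $p/\ln p$ machines, the best ratio for integer $p\geq2$ has order $p/\log p$, again unless P = NP.

The close agreement between the $\ell_1$ and $\ell_2$ solutions reported in [13] does not extend to the worst case, even for independent jobs and the best choice of weight. We have not optimized the constant 13 or tested the algorithm numerically. The exact approximation threshold for $p=2$ remains to be determined.

## References

[1] A. A. Ageev, M. I. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, Journal of Combinatorial Optimization 8 (2004) 307–328.

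[2] H. Aissi, C. Bazgan, D. Vanderpooten, Min-max and min-max regret versions of combinatorial optimization problems: a survey, European Journal of Operational Research 197 (2009) 427–438.

[3] Y. Azar, A. Epstein, Convex programming for scheduling unrelated parallel machines, in: Proceedings of the 37th ACM Symposium on Theory of Computing, 2005.

[4] D. Berend, T. Tassa, Improved bounds on Bell numbers and on moments of sums of random variables, Probability and Mathematical Statistics 30 (2010) 185–205.

[5] S. O. Chan, Approximation resistance from pairwise-independent subgroups, Journal of the ACM 63 (3) (2016).

[6] Z. Chang, J.-Y. Ding, S. Song, Distributionally robust scheduling on parallel machines under moment uncertainty, European Journal of Operational Research 272 (2019) 832–846.

[7] L. A. Hall, A. S. Schulz, D. B. Shmoys, J. Wein, Scheduling to minimize average completion time: off-line and on-line approximation algorithms, Mathematics of Operations Research 22 (1997) 513–544.

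[8] J. Håstad, Some optimal inapproximability results, Journal of the ACM 48 (2001) 798–859.

[9] A. Kasperski, P. Zieliński, Risk averse single machine scheduling: complexity and approximation, arXiv:1712.03371.

[10] K. Makarychev, M. Sviridenko, Solving optimization problems with diseconomies of scale via decoupling, Journal of the ACM 65 (6) (2018).

[11] Y. Makarychev, M. Ovsiankin, E. Tani, Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-group Steiner tree, arXiv:2404.17669.

[12] M. Mastrolilli, N. Mutsanas, O. Svensson, Single machine scheduling with scenarios, Theoretical Computer Science 477 (2013) 57–66.

[13] A. Novak, A. Gnatowski, P. Sucha, Distributionally robust scheduling algorithms for total flow time minimization on parallel machines using norm regularizations, European Journal of Operational Research 302 (2022) 438–461.
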